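# A Short Proof of the PAC Guarantee for Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Parker gave an algorithm that learns a two-player general-sum concurrent stochastic game from $\widetilde{\mathcal O}\big(R_{\max}^2H^4|S|^2|A|/(p_{\rm reach}\varepsilon^2)\big)$ trajectories. With high probability, it returns an $\varepsilon$-Nash equilibrium of near-optimal social welfare or correctly reports that no exact equilibrium exists. We prove this theorem in about a page, for the same algorithm and under the same assumptions. The proof consists of a coupling, a union bound and the pigeonhole principle, and its only external input is Hoeffding's inequality. It needs neither martingale concentration nor Nash margins, and it halves the bound on the number of episodes.

## 1 Introduction

An equilibrium computed from an estimated model is useful only if it survives in the real system. For concurrent stochastic games (CSGs) [2], He and Parker [1] obtain a Probably Approximately Correct (PAC) guarantee of this kind by planning against a confidence set of transition kernels. We consider the question: *how little is needed to prove that guarantee?*

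The original analysis is built around two difficulties.

**1) Equilibria need not exist.** In [1] this is handled through a Nash margin, which is tracked across transfer, solver and anytime estimates. We compare values only once, at termination. At that point every true equilibrium is a feasible solution for the solver, which gives both near-optimality and soundness of the non-existence report.

**2) Exploration is adaptive.** In [1] the successful episodes are counted with Freedman's martingale inequality, followed by a case analysis for the constant. However, the algorithm's batches are so large that, with high probability, *no* episode fails. The number of episodes then has a deterministic bound, and dependence between episodes plays no role.

**Contributions.** We give a self-contained proof of the main theorem of [1] from two short lemmas (Section 4). Besides the two simplifications above, one coupling replaces the recursion on state marginals for both finite-horizon objectives, and the inequality $\ln(ey)\le y$ replaces the Lambert $W$ function. If $M$ is the total number of visits required, the episode bound improves from $2M+\frac83\ln(2/\delta)$ to $M$.

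The appendices are not needed for the main theorem. Appendix A recovers the infinite-horizon extension. Appendix B shows that the reachability assumption, read literally, forces $p_{\rm reach}=1$, and gives a guarantee in terms of reachability under the true kernel.

**Related work.** *Robust planning* goes back to robust MDPs [3, 4]. The robust equilibria used here were introduced for CSGs in [5].

*PAC learning* by counting visits to unknown state–action pairs is the method of E$^3$ [6] and R-MAX [7]; see also [8]. For games, see [9, 10, 11], and for coverage as a goal in itself, see [12].

*Simulation lemmas* bound value error by model error [6]. Our Lemma 1 is one of these, proved with the standard maximal coupling [13]. Lobel and Parr [14] use the closely related overlap of distributions to get sharp constants.

The closest work is [1] itself, which contains the only earlier proof of the theorem that we know. We keep its algorithm, its failure budgets and its use of robust optimality in (3) and (6). Its appendix also records a union bound over episodes, although it derives the episode count from Freedman's inequality. The reduction of $L^1$ deviations to subsets of states is from Weissman et al. [15], and drawing samples in advance is a standard device [16, §4.6]. Our contribution is to show that these elementary tools suffice.

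## 2 Preliminaries

**Definition 1 (Concurrent stochastic game).** A two-player CSG has a finite state set $S$, an initial state $\bar s$ and a finite set $A$ of joint actions. In state $s$ the players simultaneously choose $a\in A_1(s)\times A_2(s)\subseteq A$. The pair $x=(s,a)$ is a *slot*. Player $i$ receives reward $r_i(x)$, with $|r_i(x)|\le R_{\max}$, and the next state is drawn from a distribution $P_x$. The family $P=(P_x)$ is the *kernel*.

We assume $|S|\ge2$, since otherwise there is nothing to learn. Fix strategy sets $\Sigma_1,\Sigma_2$, and call $\sigma\in\Sigma=\Sigma_1\times\Sigma_2$ a *profile*. Strategies are stationary in [1], but Section 4 applies equally to history-dependent ones. A *deviation* of player $i$ from $\sigma$ is a profile $\sigma'$ that agrees with $\sigma$ for the other player.

**Objectives.** Fix a horizon $H\ge1$. The payoff of player $i$ on a play $s_0a_0s_1a_1\cdots$ is one of the following:

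1. *Bounded probabilistic reachability:* $X_i=\mathbf 1[s_h\in T_i\text{ for some }h\le H]$, for a target set $T_i\subseteq S$. The unit payoff counts as a reward, so here $R_{\max}\ge1$.
2. *Bounded cumulative reward:* $X_i=\sum_{h<H}r_i(s_h,a_h)$. Here we set $T_i=\emptyset$.

Both payoffs are settled once $S_T=T_1\cap T_2$ is entered, so we treat $S_T$ as absorbing when computing values. Kernels then matter only on the set $\mathcal X$ of slots with $s\notin S_T$. Put $K=|\mathcal X|\le|S||A|$.

**Solution concepts.** Let $u_i(\sigma,P\mid s)$ be the expectation of $X_i$ from state $s$. The *social welfare* is $u(\sigma,P)=\sum_iu_i(\sigma,P\mid\bar s)$.

**Definition 2 ($\varepsilon$-RNE).** A profile $\sigma$ is a *robust $\varepsilon$-Nash equilibrium* of a set $\mathcal P$ of kernels if
$$u_i(\sigma',P\mid s)\le u_i(\sigma,P\mid s)+\varepsilon$$
for all $P\in\mathcal P$, states $s$, players $i$ and deviations $\sigma'$ of player $i$. For $\mathcal P=\{P\}$ we call $\sigma$ an *$\varepsilon$-NE* of $P$, or an *NE* if $\varepsilon=0$.

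We use **Hoeffding's inequality** [17] in the following form. For $z>0$, the mean of $k$ i.i.d. $\{0,1\}$-valued variables exceeds its expectation by more than $z$ with probability at most $e^{-2kz^2}$.

## 3 PAC-CSG

This section restates the setting and algorithm described in [1].

**Game setting.** The learner controls both players and knows everything except the true kernel $P^\star$, which lies in a known set $\mathcal Q$. The theorem of [1] is the case $\mathcal Q=\mathcal P_{\rm supp}$, the set of kernels with the same support as $P^\star$. We allow any $\mathcal Q\ni P^\star$. This also covers a known lower bound on nonzero probabilities, as in the implementation of [1].

A *trajectory* consists of the first $H$ transitions of a play from $\bar s$. It *hits* $U\subseteq\mathcal X$ if it uses a slot of $U$ before entering $S_T$. Write $\operatorname{hit}(\sigma,P,U)$ for the probability of this event.

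**Assumption 1 (Graph reachability).**
$$p_{\rm reach}:=\min_{x\in\mathcal X}\ \max_{\sigma\in\Sigma}\ \inf_{P\in\mathcal Q}\operatorname{hit}(\sigma,P,\{x\})>0.$$

As in the proofs of [1], a slot counts as reached only within the sampled trajectory. Section 4 never uses the length of a trajectory, so any other finite cut-off would serve equally well.

**Assumption 2 (Solver oracle).** Given $\mathcal P$ and $\varepsilon$, the solver returns an $\varepsilon$-RNE of $\mathcal P$ that maximises $\inf_{P\in\mathcal P}u(\sigma,P)$ among all $\varepsilon$-RNE. It reports failure exactly when there is no $\varepsilon$-RNE.

**Learning.** Given $\varepsilon,\delta\in(0,1)$, set
$$\eta=\frac{\varepsilon}{2R_{\max}H^2},\qquad C=\frac{2K(2^{|S|}-2)}{\delta}.$$
The confidence radii and batch sizes are
$$\alpha(n)=\sqrt{\frac2n\ln\big(Cn(n+1)\big)},\qquad m_t=\left\lceil\frac1{p_{\rm reach}}\ln\frac{2t(t+1)}{\delta}\right\rceil. \tag{1}$$
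Let $N_t(x)$ be the number of visits to $x$ before episode $t$, and let $\widehat P_{t,x}$ be the empirical distribution of the successors seen there. For an unvisited slot, take $\widehat P_{t,x}$ uniform on the possible successors and $\alpha(0)=2$.

> **Algorithm 1 (He and Parker), with threshold $n_{\min}$.** For $t=1,2,\dots$:
>
> 1. Form $\mathcal P_t=\{P\in\mathcal Q:\ \|P_x-\widehat P_{t,x}\|_1\le\alpha(N_t(x))\text{ for all }x\in\mathcal X\}$, and let $\rho_t=\sup_{P\in\mathcal P_t}\max_x\|P_x-\widehat P_{t,x}\|_1$.
> 2. If $\rho_t\le\eta$, call the solver on $(\mathcal P_t,\varepsilon)$ and stop. Output its profile, or "no exact NE" if it fails.
> 3. Otherwise, let $U_t=\{x\in\mathcal X:N_t(x)<n_{\min}\}$. Choose $\sigma_t$ maximising $\inf_{P\in\mathcal P_t}\operatorname{hit}(\sigma,P,U_t)$, and sample $m_t$ independent trajectories under $\sigma_t$.

The test in step 2 is written in [1] as $\Delta_t:=\frac12R_{\max}H^2\rho_t\le\varepsilon/4$. Our proof is unchanged if $\rho_t$ is replaced by its upper bound $\max_x\alpha(N_t(x))$.

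Step 3 solves the *exploration RMDP* of [1]. That model pays $1$ on $U_t$ and moves to a sink from $U_t$ and $S_T$, so its expected reward is $\operatorname{hit}(\sigma,P,U_t)$.

**Definition 3 (PAC-CSG output).** An output is *correct* in either of two cases.

- **(a)** It is an $\varepsilon$-NE $\hat\sigma$ of $P^\star$ and, if $P^\star$ has an NE, then $u(\hat\sigma,P^\star)\ge V^\star-\varepsilon$. Here $V^\star$ is the supremum of $u(\sigma,P^\star)$ over all NE $\sigma$ of $P^\star$.
- **(b)** It is "no exact NE", and $P^\star$ has no NE.

In particular, a correct output is of type (a) whenever an NE exists. This is the requirement of [1], where the existence of an NE is expressed as non-negativity of the global Nash margin.

## 4 PAC-CSG guarantees

The argument has three steps. Section 4.1 shows that nearby kernels give nearby values. Section 4.2 bounds the probability that anything goes wrong during sampling. Section 4.3 deduces the theorem deterministically.

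### 4.1 Estimation Error and Value Stability

**Lemma 1 (Coupling).** *Suppose $\|P_x-P'_x\|_1\le2\eta$ for all $x\in\mathcal X$. Then for every profile $\sigma$, player $i$ and state $s$,*
$$|u_i(\sigma,P\mid s)-u_i(\sigma,P'\mid s)|\le\varepsilon/2.$$

*Proof.* Run $\sigma$ from $s$ under both kernels at once. While the histories agree, draw one joint action for both plays. At the resulting slot $x$, move both to $s'$ with probability $\min\{P_x(s'),P'_x(s')\}$. With the remaining probability $\frac12\|P_x-P'_x\|_1\le\eta$, the plays *separate*: they draw successors from the normalised remainders of $P_x$ and $P'_x$, and continue independently.

Each play has the correct law, and they separate within $h$ transitions with probability at most $h\eta$. Reachability values therefore differ by at most $H\eta$, and cumulative rewards by at most $\sum_{h<H}2R_{\max}h\eta$. In each case the bound is at most $R_{\max}H^2\eta=\varepsilon/2$. ∎

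### 4.2 Exploration

**Lemma 2 (No episode fails).** *With probability at least $1-\delta$, every episode $t$ of Algorithm 1 satisfies both of the following:*

1. *$P^\star\in\mathcal P_t$;*
2. *if step 3 is executed with $U_t\neq\emptyset$, then some trajectory of the episode hits $U_t$.*

*Proof.* For each $x\in\mathcal X$, draw in advance an independent infinite list of i.i.d. samples from $P^\star_x$, and answer the $j$-th visit to $x$ with the $j$-th entry. This does not change the law of the run. We define two bad events for each $k\ge1$.

Let $E_k$ be the event that, for some $x$, the empirical distribution $q$ of the first $k$ entries satisfies $\|q-P^\star_x\|_1>\alpha(k)$. In that case $q(B)-P^\star_x(B)>\alpha(k)/2$ for the non-empty proper subset $B=\{s:q(s)>P^\star_x(s)\}$ of $S$. Applying Hoeffding's inequality to each fixed pair $(x,B)$ gives
$$\Pr(E_k)\le K(2^{|S|}-2)\,e^{-k\alpha(k)^2/2}=\frac{\delta}{2k(k+1)}. \tag{2}$$

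Let $F_k$ be the event that episode $k$ reaches step 3 with $P^\star\in\mathcal P_k$ and $U_k\ne\emptyset$, and then all its trajectories miss $U_k$. Fix any history that reaches step 3 in this way, and any $x\in U_k$. Since $P^\star\in\mathcal P_k\subseteq\mathcal Q$, the choice of $\sigma_k$ gives
$$\operatorname{hit}(\sigma_k,P^\star,U_k)\ \ge\ \max_\sigma\inf_{P\in\mathcal P_k}\operatorname{hit}(\sigma,P,U_k)\ \ge\ \max_\sigma\inf_{P\in\mathcal Q}\operatorname{hit}(\sigma,P,\{x\})\ \ge\ p_{\rm reach}. \tag{3}$$
Given this history, the $m_k$ trajectories are independent. Averaging over histories and using (1),
$$\Pr(F_k)\le e^{-p_{\rm reach}m_k}\le\frac{\delta}{2k(k+1)}. \tag{4}$$

The bounds (2) and (4), summed over all $k\ge1$, total $\delta$. If no $E_k$ occurs, claim 1 holds for every $t$. If also no $F_k$ occurs, so does claim 2. ∎

### 4.3 PAC-CSG

We may assume $\eta<2$. Otherwise the algorithm stops without sampling, with $P^\star\in\mathcal P_1=\mathcal Q$, and the correctness argument below applies as it stands.

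**Theorem 1 (PAC guarantee for finite-horizon objectives).** *Suppose Assumptions 1 and 2 hold. Let $n_{\min}$ be a positive integer such that $\alpha(n)\le\eta$ for all $n\ge n_{\min}$, and put $M=Kn_{\min}$. With probability at least $1-\delta$, Algorithm 1 stops with a correct output after at most $M$ sampling episodes and $Mm_M$ trajectories.*

*One may take*
$$n_{\min}=\left\lceil\frac4{\eta^2}\ln\frac{64C}{\eta^4}\right\rceil=\widetilde{\mathcal O}\!\left(\frac{R_{\max}^2H^4|S|}{\varepsilon^2}\right), \tag{5}$$
*and then*
$$Mm_M=\widetilde{\mathcal O}\!\left(\frac{R_{\max}^2H^4|S|^2|A|}{\varepsilon^2\,p_{\rm reach}}\right).$$

*Proof.* Consider any run on which the conclusions of Lemma 2 hold.

**Termination.** If episode $t$ does not stop, then $\alpha(N_t(x))>\eta$ for some $x$, so $U_t\neq\emptyset$. The episode therefore hits $U_t$, and the integer
$$\sum_{x\in\mathcal X}\min\{N_t(x),n_{\min}\}$$
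strictly increases. This integer lies between $0$ and $M$. Hence there are at most $M$ sampling episodes, each with at most $m_M$ trajectories.

**Correctness of the output.** Let $\mathcal P$ be the final confidence set. It contains $P^\star$. By the stopping test, any two of its kernels are within $2\eta$ at every slot, so Lemma 1 applies to them. If the solver returns a profile, that profile is an $\varepsilon$-NE of $P^\star$, because $P^\star\in\mathcal P$. So when $P^\star$ has no NE, either output is correct.

Now let $\sigma$ be any NE of $P^\star$. For every $P\in\mathcal P$, state $s$, player $i$ and deviation $\sigma'$ of that player,
$$u_i(\sigma',P\mid s)\le u_i(\sigma',P^\star\mid s)+\tfrac\varepsilon2\le u_i(\sigma,P^\star\mid s)+\tfrac\varepsilon2\le u_i(\sigma,P\mid s)+\varepsilon.$$
Thus $\sigma$ is an $\varepsilon$-RNE of $\mathcal P$, and the solver must return a profile $\hat\sigma$. By its optimality, and by Lemma 1 for each of the two players,
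$$u(\hat\sigma,P^\star)\ \ge\ \inf_{P\in\mathcal P}u(\hat\sigma,P)\ \ge\ \inf_{P\in\mathcal P}u(\sigma,P)\ \ge\ u(\sigma,P^\star)-\varepsilon. \tag{6}$$
Taking the supremum over all NE $\sigma$ gives (a).

**Sample complexity.** Use $n(n+1)\le2n^2<(en)^2$, and then $\ln(ey)\le y$ with $y=\eta^2n/8$:
$$\alpha(n)^2\le\frac2n\left(\ln C+\frac{\eta^2n}{4}+2\ln\frac8{\eta^2}\right)=\frac{\eta^2}2+\frac2n\ln\frac{64C}{\eta^4}.$$
This is at most $\eta^2$ once $n$ reaches the value in (5). The asymptotic bounds follow from $\ln C=\widetilde{\mathcal O}(|S|)$, $K\le|S||A|$ and $m_M=\widetilde{\mathcal O}(1/p_{\rm reach})$. ∎

The threshold chosen in [1] is the larger root of $\ln(2Cn^2)=\eta^2n/2$, rounded up. It satisfies the hypothesis of Theorem 1, and the last computation shows that it is at most (5). The theorem therefore covers that choice too.

**Infinite-horizon extension.** The objectives enter the proof only through Lemma 1. Appendix A runs the same coupling until the target is reached, which gives the infinite-horizon guarantee of [1].

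## 5 Conclusion

The PAC guarantee for CSGs follows from two facts that hold together with high probability. Every sampling episode supplies a visit that is still needed, and every true equilibrium is feasible for the final solver call. The first bounds the number of samples and the second gives correctness. Like [1], we assume centralised exploration and an equilibrium oracle, and we do not claim that the dependence on $H$ or $|S|$ is optimal.

## A Proofs for infinite-horizon objectives

Let $\tau$ be the hitting time of a common target $S_T$. Each payoff is now $\mathbf 1[\tau<\infty]$ or $\sum_{h<\tau}r_i(s_h,a_h)$. Following [1], profiles and deviations are restricted to proper stationary ones, with a uniform stopping bound: under each of them, from every state and for every $P\in\mathcal Q$, we have $\Pr[\tau\le|S|]\ge p_T>0$. Sampled trajectories have any fixed finite length, and Assumption 1 refers to that length.

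**Corollary 1.** *Put $H_{\rm eff}=\lceil|S|/p_T\rceil$ and run Algorithm 1 with $\eta=\varepsilon/(4R_{\max}H_{\rm eff}^2)$ and the threshold (5). With probability at least $1-\delta$, it stops with a correct output after*
$$\widetilde{\mathcal O}\!\left(\frac{R_{\max}^2|S|^6|A|}{\varepsilon^2\,p_T^4\,p_{\rm reach}}\right)$$
*trajectories.*

*Proof.* It suffices to prove Lemma 1 for $P,P'\in\mathcal Q$ and this $\eta$. The Markov property gives $\Pr[\tau>k|S|]\le(1-p_T)^k$, so $\mathbb E\tau\le H_{\rm eff}$ from every state. In particular, all reachability values equal $1$.

For rewards, use the coupling of Lemma 1. The plays separate at transition $h+1$ with probability at most $\eta\Pr[\tau>h]$, so they ever separate with probability at most $\eta H_{\rm eff}$. Their rewards agree until then. Afterwards, each play has expected remaining reward at most $R_{\max}H_{\rm eff}$ in absolute value. The values thus differ by at most $2R_{\max}H_{\rm eff}^2\eta=\varepsilon/2$. ∎

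## B Supplementary results on reachability (Assumption 1)

We return to the finite horizon and to trajectories of length $H$. When the infimum ranges over all kernels with the given support, Assumption 1 is restrictive enough to make termination certain. The proof uses the classical attractor ranks of reachability games [18]. Related qualitative questions for open interval Markov chains are studied in [19].

**Proposition 1 (Zero–one law).** *Let $\mathcal Q=\mathcal P_{\rm supp}$, and let $\Sigma$ contain the pure stationary profiles. If $p_{\rm reach}>0$, then $p_{\rm reach}=1$, and the bound of $M$ sampling episodes holds with probability one.*

*Proof.* Fix $x=(s_x,a_x)\in\mathcal X$. Let $d(s)$ be the least number of moves within which the learner can force a visit to $s_x$, avoiding $S_T$, when an opponent picks successors from the support. Then $d(s_x)=0$, $d=\infty$ on $S_T$, and elsewhere
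$$d(s)=1+\min_a\ \max_{s'\in\operatorname{supp}P^\star_{(s,a)}}d(s').$$
Let $P^0$ be the deterministic kernel that always picks a successor with the largest $d$. It is a limit of kernels in $\mathcal P_{\rm supp}$, and $\operatorname{hit}$ is a polynomial in the kernel. Hence $\operatorname{hit}(\sigma,P^0,\{x\})\ge p_{\rm reach}>0$ for some $\sigma$. Each move $s\to s'$ under $P^0$ satisfies $d(s)\le1+d(s')$, so $d(\bar s)\le H-1$.

Now play $a_x$ at $s_x$ and a minimising joint action elsewhere. Under any kernel in $\mathcal P_{\rm supp}$, the rank $d$ falls at each move until $s_x$ is reached, so every trajectory hits $x$. Thus $p_{\rm reach}=1$.

The set $\mathcal P_t$ is never empty, since moving each $\widehat P_{t,x}$ slightly towards $P^\star_x$ gives a member $P$. If $U_t\ne\emptyset$, the last two inequalities of (3) give $\operatorname{hit}(\sigma_t,P,U_t)=1$. The kernels $P$ and $P^\star$ allow the same trajectories, so every sampled trajectory hits $U_t$. The count in Theorem 1 now applies. ∎

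For games in which some slot cannot be reached with certainty, the coupling gives a guarantee in terms of the true kernel. Put
$$p^\star=\min_{x\in\mathcal X}\max_{\sigma\in\Sigma}\operatorname{hit}(\sigma,P^\star,\{x\}).$$

**Proposition 2 (Reachability under the true kernel).** *Theorem 1 holds without Assumption 1 if $p_{\rm reach}$ is replaced, in (1) and in the bound, by a given number $p$ with $0<p\le p^\star-H\eta$. In particular, any $p\in(0,p^\star/2]$ is allowed when $\varepsilon\le R_{\max}Hp^\star$.*

*Proof.* Assumption 1 was used only in (3). Suppose $P^\star,P\in\mathcal P_k$ and $U_k\neq\emptyset$. The two kernels are within $2\eta$ at every slot of $\mathcal X\setminus U_k$. In the coupling of Lemma 1, the trajectories therefore separate before hitting $U_k$ with probability at most $H\eta$. Hence, for every $\sigma$,
$$\operatorname{hit}(\sigma,P,U_k)\ge\operatorname{hit}(\sigma,P^\star,U_k)-H\eta.$$
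Take the infimum over $P\in\mathcal P_k$ and then the maximum over $\sigma$. The second expression in (3) is then at least $p^\star-H\eta\ge p$, and the rest of the proof is unchanged. ∎
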